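# Provable Edge-of-Stability for Adam on Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In full-batch training, the preconditioned sharpness of Adam climbs to $2(1+\beta_1)/[\eta(1-\beta_1)]$ and lingers there. With momentum, existing proofs of this edge-of-stability (EoS) behavior cover only special quadratics. We treat smooth losses in any dimension, without convexity or structural assumptions on the minimizers. For small $\eta$ and $\varepsilon/\eta$, and under a mild curvature condition, every deterministic run spends a positive fraction of its steps above any level below an explicit cutoff. At the default momentum parameters the cutoff is within $0.22\%$ of the threshold. Our main theorem is two-sided. On every smooth coercive loss, as $\beta_2\to1$ and $\eta\to0$, with a gradient perturbation that may be exponentially small, the sharpness is asymptotically equal at almost all times to the smaller of the threshold and the ceiling imposed by $\varepsilon$. When that ceiling exceeds the threshold, consecutive gradients reverse. Both results apply to smooth regularized neural networks of any depth and width.

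## 1 Introduction

Cohen et al. [2022] found that full-batch Adam [Kingma and Ba, 2015] trains neural networks at the *edge of stability*: the top eigenvalue of the preconditioned Hessian hovers where the iteration would turn unstable if its preconditioner were frozen. Fong and Yang [2026a] proposed that the second moment causes this by itself, and proved a restoring tendency for $f(x)=x^2/2$. An expanded version [Fong and Yang, 2026b] handles rank-one and diagonal quadratics, and a class of general objectives when $\beta_1=0$. It also reports that consecutive gradients point in opposite directions across many architectures.

If the optimizer is the cause, the shape of the loss should hardly matter. *Does Adam, with momentum, find the edge on every smooth loss?*

We show that it does, in the regimes stated below. We study the uncorrected iteration

$$
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon} \tag{1}
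$$

in $\mathbb R^d$, with coordinatewise operations. Here $g_t=\nabla f(x_t)+\xi_t$, and $\xi_t=0$ gives deterministic Adam. Let $w_t$ be the preconditioned sharpness, normalized so that the threshold is $2$, and let $w_{\max}(x)$ be its value at $v=0$. The main result, Theorem 3.6, is the law

$$
w_t\;\approx\;\min\{2,\;w_{\max}(x_t)\}\qquad\text{for all but a vanishing fraction of the steps.}
$$

It holds as $\beta_2\to1$ and $\eta\to0$ with a tiny random $\xi_t$. The loss need only be smooth and coercive, and $\beta_1$ is arbitrary.

The two sides of the edge need different tools. Below the edge we use a *sum rule* (Proposition 3.1), which relates the total decrease of the loss to the curvature along alternating sums of Adam's steps. It gives a deterministic, dimension-free theorem at fixed $(\beta_1,\beta_2)$ (Theorem 3.2). Above the edge, special trajectories can remain supercritical forever. We show that an exponentially small perturbation removes them, at every time and wherever the iterate is (Proposition 3.5).

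Combining the two sides gives more than recurrence. Once the sharpness cannot exceed $2$, the terms of the sum rule are essentially nonnegative, so almost all of them must be small. This forces gradient reversal and pins the sharpness at the threshold.

## 2 Mathematical formulation and the momentum-free case

### 2.1 The normalized threshold

Assume $0\le\beta_1<1$, $\beta_1^2<\beta_2<1$ and $\eta,\varepsilon>0$. Write

$$
\beta=\beta_1,\qquad b=1-\beta_2,\qquad \rho=\sqrt{\beta_2},\qquad c=\frac{1-\beta}{1+\beta},\qquad H_t=\nabla^2f(x_t),
$$

$$
P_t=\frac{\operatorname{diag}(\sqrt{v_t}+\varepsilon)}{c\eta},\qquad w_t=\lambda_{\max}\big(P_t^{-1/2}H_tP_t^{-1/2}\big),\qquad w_{\max}(x)=\frac{c\eta}{\varepsilon}\lambda_{\max}(\nabla^2f(x)).
$$

The threshold of Cohen et al. [2022] is $w_t=2$. The diagonal entries of $P_t$ are denoted $P_{t,i}$. We put $\|y\|_t^2=y^\top P_ty$ and $\|y\|_{t,*}^2=y^\top P_t^{-1}y$, while $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ always denote the $\ell_1$ and $\ell_\infty$ norms.

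We assume $|m_0|\le\Gamma\sqrt{v_0}$, where $\Gamma=(1-\beta)/\sqrt{b(1-\beta^2/\beta_2)}$. This includes $m_0=v_0=0$, and by Cauchy–Schwarz it persists at all later times. Consequently

$$
P_{t+1}\succeq\rho P_t,\qquad \|x_{t+1}-x_t\|_\infty\le U:=\Gamma\eta. \tag{2}
$$

Let $\bar\xi$ bound every $\|\xi_t\|_1$. Let $L$ satisfy $\|\nabla^2f(x)-\nabla^2f(y)\|_{\infty\to1}\le L\|x-y\|_\infty$ on a convex set containing the iterates.

We call $f$ *smooth and coercive* if $f\in C^\infty(\mathbb R^d)$ and $f(x)\to\infty$ as $\|x\|\to\infty$. For such $f$ and small steps, Lemma B.2 confines the iterates to a fixed ball, so no global derivative bounds are needed.

### 2.2 Illustrative example: no momentum

Let $\beta=0$ and $\xi_t=0$, and put $u_t=x_{t-1}-x_t$. Taylor's formula gives

$$
2\big(f(x_0)-f(x_T)\big)=\sum_{t=1}^Tu_t^\top(2P_t-H_t)u_t+O(TLU^3).
$$

This is the telescoping argument of Litman [2026] for gradient descent; Fong and Yang [2026b] use its one-step form for RMSProp. If $w_t\le2-\delta$ throughout, the loss must fall by about $\frac\delta2\sum\|u_t\|_t^2$ or more. The second-moment recursion makes this sum at least of order $\eta^2\sum\operatorname{tr}P_t$ when $\varepsilon$ is negligible. Below the edge, $\operatorname{tr}P_t\ge\lambda_{\max}(H_t)/2$. A loss that is bounded below and keeps some positive curvature cannot sustain such a decrease.

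With momentum, the loss change contains cross terms between all pairs of steps. These steps see different, noncommuting matrices, and $P_t$ can jump upward abruptly.

## 3 Analysis of Adam with momentum

Proofs appear in Appendix C (subcritical results), Appendix D (supercritical result) and Appendix E (main theorem).

**Normalized dynamics and the sum rule.** Set

$$
n_t=m_t/c,\qquad h_t=n_t+g_t,\qquad u_t=P_t^{-1}n_t,\qquad K_t=2P_t-H_t,\qquad \Delta_t=\rho^{-1}P_t-P_{t-1}\succeq0.
$$

Then $u_t=x_{t-1}-x_t$ for $t\ge1$, and $h_t$ is the vector form of the momentum coordinate of Fong and Yang [2026a]. For a horizon $T$, define

$$
z_t=\sum_{s=t}^T(-\beta)^{s-t}u_s,\qquad z_{T+1}=0,\qquad W^\star=\frac{2(\sqrt{\beta_2}-\beta_1^2)}{\sqrt{\beta_2}\,(1-\beta_1^2)}.
$$

In the variables $z_t$ the cross terms disappear.

**Proposition 3.1** (Sum rule). *There is $C=C(\beta_1)$ such that every trajectory satisfies*

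$$
\begin{aligned}
&(1-\beta^2)\sum_{t=1}^Tz_t^\top(W^\star P_t-H_t)z_t+2\beta^2\sum_{t=1}^Tz_t^\top\Delta_tz_t\\
&\qquad\le2\big(f(x_0)-f(x_T)\big)+C\big[U\|h_0\|_1+U^2\|H_0\|_{\infty\to1}+T(LU^3+U\bar\xi)\big].
\end{aligned} \tag{3}
$$

The inequality is linear in the Hessians and requires no sign condition on $H_t$ or $K_t$. It therefore remains valid through saddles, threshold crossings and loss spikes.

### 3.1 Subcritical analysis

Measure the positive curvature at $x_t$ by $\Lambda_t=\max_{\|y\|_\infty\le1}y^\top H_ty\ge\max\{0,\lambda_{\max}(H_t)\}$. Define

$$
\mathcal R_T=\big(f(x_0)-f(x_T)\big)_++\eta\|\nabla f(x_0)\|_1+\eta\|\sqrt{v_0}\|_1+\eta^2\|H_0\|_{\infty\to1}+T(L\eta^3+d\eta\varepsilon).
$$

Also let $G_T=\eta\sum_{t<T}\|g_t\|_1$, the decrease that first-order theory predicts for sign descent.

**Theorem 3.2** (Deterministic Adam reaches the edge). *Let $\xi_t=0$ and $0<w<W^\star$. There is $C=C(\beta_1,\beta_2,w)$ such that the following hold for every $d$, $f$, $\eta$, $\varepsilon$, $T$ and every trajectory.*

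*(i) Up to the remainder, a fixed share of all curvature is accrued above the level $w$:*

$$
\sum_{t=1}^T\Lambda_t\le C\Big(\sum_{1\le t\le T:\ w_t>w}\Lambda_t+\frac{\mathcal R_T}{\eta^2}\Big).
$$

*(ii) If $G_T\ge C\mathcal R_T$, then*

$$
\frac{\sum_{t=1}^Tz_t^\top H_tz_t}{\sum_{t=1}^Tz_t^\top P_tz_t}\ge W^\star-\frac{C\mathcal R_T}{G_T}.
$$

The theorem applies to any window of a run. By (ii), whenever the loss decrease and the other terms of $\mathcal R_T$ are small compared with $G_T$, the curvature along Adam's own motion is nearly $W^\star$ or larger. For $(\beta_1,\beta_2)=(0.9,0.999)$ we have $W^\star\approx1.9957$. The cutoff of Fong and Yang [2026a] for $x^2/2$, with negligible $\varepsilon$, is about $1.991$.

**Corollary 3.3** (A positive fraction of the steps). *Let $f$ be smooth and coercive, and suppose its Hessian has a positive eigenvalue at every critical point. Fix $x_0$, $\beta_1$, $\beta_2$ and $0<w<W^\star$, and let $m_0=v_0=0$ and $\xi_t=0$. There is $\gamma>0$ such that, whenever $\eta\le\gamma$, $\varepsilon\le\gamma\eta$ and $T\ge1/(\gamma\eta^2)$, at least $\gamma T$ of the times $1\le t\le T$ have $w_t>w$.*

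For example, take any network with smooth layers and an affine output layer, any finite dataset, a smooth nonnegative convex sample loss, and a penalty $\frac\mu2\|x\|^2$ with $\mu>0$. The objective is coercive and $\mu$-strongly convex in the output layer. Hence $\lambda_{\max}(\nabla^2f)\ge\mu$ everywhere, and the corollary applies. Gradient descent with small $\eta$ never approaches its own threshold on these losses, because it stays in a compact sublevel set.

#### 3.1.1 Existence of subcritical attractors

At fixed momentum parameters, $W^\star$ cannot in general be replaced by $2$ in Theorem 3.2.

**Proposition 3.4.** *Let $f(x)=x^2/2$, $\xi_t=0$ and $\kappa\in(0,2)$. Put $\beta_1=1-a$ and $\beta_2=1-\kappa a$, and let $\varepsilon\le ac\eta$. For all sufficiently small $a>0$ there is a nonempty open set of initial states for which*

$$
\limsup_{t\to\infty}\Big|w_t-\Big(2-\frac{1-\beta_2}{4(1-\beta_1)}\Big)\Big|\le C(\kappa)\,a.
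$$

In this limit $W^\star\to2-\kappa/2$, so the gap $2-W^\star$ is optimal within a factor of two. When $\beta_1=\beta_2\to1$, these trajectories settle at $w=7/4$.

### 3.2 Supercritical analysis

No bound near $2$ holds from above for all deterministic trajectories [Fong and Yang, 2026a, Proposition 3.6]. We therefore add a small perturbation.

Fix a smooth coercive $f$, a point $x_0$, a momentum $\beta_1\in[0,1)$ and a number $p>0$. Let $m_0=v_0=0$ and $\varepsilon=pc\eta$, so that $w_{\max}(x)=\lambda_{\max}(\nabla^2f(x))/p$. Let the $\xi_t$ be independent and uniform in the centered Euclidean ball of radius $c\eta\sigma$. Limits are taken along any sequence of parameters with

$$
b\to0,\qquad \eta\le b^2,\qquad e^{-1/\sqrt b}\le\sigma\le b,\qquad \eta^2T\to\infty. \tag{4}
$$

**Proposition 3.5** (No overshoot). *For every $\delta>0$ and all sufficiently small $b$,*

$$
\sup_{t\ge1/b}\ \mathbb P(w_t>2+\delta)\le e^{-1/\sqrt b}.
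$$

The sharpness can rise only slowly, so an overshoot must be preceded by a supercritical stretch of order $1/b$ steps. Part of that stretch must be free of large steps. Only an exponentially thin set of perturbations keeps an unstable system so quiet.

### 3.3 The edge-of-stability law

The *active curvature* of Fong and Yang [2026b] is $W_{\mathrm{act},t}=y^\top H_ty/y^\top P_{t+1}y$, with $y=P_{t+1}^{-1}g_t$.

**Theorem 3.6** (Main theorem). *In the setting of Section 3.2, for every smooth coercive $f$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\big|w_t-\min\{2,w_{\max}(x_t)\}\big|\longrightarrow0. \tag{5}
$$

*If moreover $w_{\max}>2$ at every critical point of $f$, then $\frac1T\sum_{t=1}^T\mathbb E|w_t-2|\to0$, and in probability*

$$
\frac{\sum_{t<T}\|g_t+g_{t+1}\|_{t+1,*}^2}{\sum_{t<T}\|g_t\|_{t+1,*}^2}\to0,\qquad
\frac{\sum_{t<T}\|g_t\|_{t+1,*}^2\,(W_{\mathrm{act},t}-2)^2}{\sum_{t<T}\|g_t\|_{t+1,*}^2}\to0. \tag{6}
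$$

The first limit in (6) is gradient reversal. The second says that the active curvature also concentrates at the threshold. The critical set may be singular, and any number of eigenvalues may sit at the edge. For the networks of Section 3.1, the extra hypothesis holds whenever $p<\mu/2$.

## 4 Conclusion

Adam's second moment is enough to produce the edge of stability on general smooth losses, with no progressive sharpening of the raw Hessian. The approach to the edge is deterministic and holds at the default momentum parameters. As $\beta_2\to1$, a tiny perturbation pins the sharpness at the threshold and forces gradient reversal.

Theorem 3.6 is asymptotic, with $d$ and $\varepsilon/\eta$ fixed. It does not exclude the overshoots that Fong and Yang [2026b] observe in large networks at $\beta_2=0.999$. How close $\beta_2$ must be to one, as a function of the dimension, remains open.

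## References

Z. Bai, Z. Zhou, J. Zhao, X. Li, Z. Li, F. Xiong, H. Yang, Y. Zhang, and Z.-Q. J. Xu. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2026.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

J. Cohen, B. Ghorbani, S. Krishnan, et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

S. Dereich, R. Graeber, A. Jentzen, and A. Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476, 2025.

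Y. Fong and H. Yang. Provable edge-of-stability for Adam on a one-dimensional quadratic. Preprint, August 2026a.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026b.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

K. Loh, J. Mireles-James, M. Tao, and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

E. Regis. Variational structure at the edge of stability. arXiv:2608.21660, 2026.

E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.

## A Related Work

**Edge of stability.** Cohen et al. [2021] documented the phenomenon for gradient descent, and Damian et al. [2023] explained local self-stabilization through third derivatives. Litman [2026] showed that telescoping the loss forces a weighted mean curvature to $2/\eta$ when the squared steps are not summable. He obtained concentration when the total supercritical excess is also finite. Our argument has the same outline, but handles momentum and a moving preconditioner, and proves the counterparts of both hypotheses. Regis [2026] extends Litman's variational formulation to heavy-ball momentum.

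**Adam and RMSProp.** Dereich et al. [2025] give a priori bounds for Adam on quadratics. Bai et al. [2026] connect loss spikes to threshold crossings. Loh et al. [2026] prove trapping and bifurcation results for RMSProp on positive-definite quadratics. Central flows [Cohen et al., 2025] and rod flows [Regis and Chewi, 2026] describe general losses through heuristically derived continuous-time models.

**Adam at the edge.** The closest work is Fong and Yang [2026a,b]. We take from them the coordinate $h_t$ and the idea of using only the one-sided bound $P_{t+1}\succeq\rho P_t$. The sum rule replaces their Lyapunov function, which is positive only below the edge. With momentum, they prove passage toward the threshold on rank-one and certain diagonal quadratics. For $\beta_1=0$ and nondegenerate critical points, they bound the lower and upper limits of a step-averaged active curvature. Their subcritical four-cycles are constructed for $\beta_2\le\beta_1^2$, whereas Proposition 3.4 gives attractors with $\beta_2>\beta_1^2$.

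**Techniques.** Comparing two runs to show that a set of perturbations is thin follows Jin et al. [2017]. The logarithmic estimate in Lemma D.1 follows Défossez et al. [2022]. The step bound in (2), confinement by a regular level set, and first-order averaging are standard.

## B Basic estimates

The momentum recursion reads

$$
n_t=\beta n_{t-1}+(1+\beta)g_{t-1}=\beta h_{t-1}+g_{t-1}. \tag{7}
$$

Since $\rho>\beta$, we have $\beta/\sqrt\rho\le\sqrt\beta$. Using (2) and $\|n_t\|_{t,*}=\|u_t\|_t$, we obtain

$$
\|g_{t-1}\|_{t,*}\le\|u_t\|_t+\|u_{t-1}\|_{t-1}. \tag{8}
$$

Put $Z=\sum_{t=1}^T\|z_t\|_t^2$. For $\mathcal S\subseteq\{1,\dots,T\}$, the part of the second moment created at times in $\mathcal S$ is

$$
v_t^{\mathcal S}=b\sum_{j\in\mathcal S,\ j\le t}\beta_2^{t-j}g_{j-1}^2 .
$$

**Lemma B.1.** *With $C=C(\beta_1,\beta_2)$,*

$$
\sum_{t=1}^T\sum_i\frac{v^{\mathcal S}_{t,i}}{P_{t,i}}\le2\sum_{t\in\mathcal S}\|g_{t-1}\|_{t,*}^2, \tag{9}
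$$

$$
\sum_{t=1}^T\Big(\|g_{t-1}\|_{t,*}^2+(c\eta)^2\operatorname{tr}P_t\Big)\le48Z+2c\eta\varepsilon dT+C\eta\|\sqrt{v_0}\|_1. \tag{10}
$$

*Proof.* Inequality (9) follows from $\beta_2^{t-j}P_t^{-1}\preceq\rho^{t-j}P_j^{-1}$ and $b/(1-\rho)\le2$.

Since $u_t=z_t+\beta z_{t+1}$, we have $\|u_t\|_t\le\|z_t\|_t+\|z_{t+1}\|_{t+1}$, so $\sum_{t=1}^T\|u_t\|_t^2\le4Z$. By (8),

$$
\sum_{t=1}^T\|g_{t-1}\|_{t,*}^2\le16Z+2u_0^\top n_0\le16Z+C\eta\|\sqrt{v_0}\|_1.
$$

Now take $\mathcal S=\{1,\dots,T\}$, so that $v_t=v_t^{\mathcal S}+\beta_2^tv_0$. The inequality $v/(\sqrt v+\varepsilon)\ge\sqrt v-\varepsilon$ gives

$$
(c\eta)^2P_{t,i}\le2c\eta\varepsilon+\frac{v_{t,i}}{P_{t,i}}\le2c\eta\varepsilon+\frac{v_{t,i}^{\mathcal S}}{P_{t,i}}+c\eta\rho^t\sqrt{v_{0,i}}.
$$

Summing and applying (9) proves (10). ∎

**Lemma B.2** (Confinement). *Let $f$ be smooth and coercive, and let $m_0=v_0=0$. There are a closed ball $\Omega$ and $\gamma_0>0$, depending only on $f,x_0,\beta_1$, such that all iterates lie in $\Omega$ whenever*

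$$
\varepsilon\le1,\qquad U+\bar\xi\le\gamma_0,\qquad U(U+\bar\xi)\le\gamma_0\eta.
$$

*Proof.* By Sard's theorem and coercivity, the critical values of $f$ form a closed null set. Choose an interval $[F,F']$ free of them, with $f(x_0)<F<F'$. Let $\Omega$ contain the unit $\ell_\infty$-neighborhood of $\{f\le F'\}$, and take $\gamma_0\le1$. Constants below depend only on $f,x_0,\beta_1$.

Suppose $t_1$ is the first time with $f(x_{t_1})>F'$. Let $t_0<t_1$ be the last earlier time with $f(x_{t_0})\le F$. Up to time $t_1$ the iterates lie in $\Omega$. Hence $\|n_t\|\le C$, $P_t\preceq(C/\eta)I$, and $e_t:=\|u_t\|_t^2=u_t^\top n_t\le CU$. By (7) and (2),

$$
(1+\beta)g_{t-1}^\top u_t=e_t-\beta n_{t-1}^\top u_t\ge e_t-\tfrac{\sqrt\beta}2(e_t+e_{t-1}).
$$

Taylor's formula gives $f(x_t)-f(x_{t-1})\le-g_{t-1}^\top u_t+CU(U+\bar\xi)$. Summing,

$$
F'-F\le-\frac{1-\sqrt\beta}2\sum_{t=t_0+1}^{t_1}e_t+CU+C(t_1-t_0)U(U+\bar\xi).
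$$

For $t_0<t<t_1$ we have $f(x_t)\in[F,F']$, so $\|g_t\|\ge1/C$ if $\gamma_0$ is small. By (8), $e_t+e_{t+1}\ge\eta/C$. The sum of the $e_t$ above is thus at least $(t_1-t_0-1)\eta/C$. For small $\gamma_0$ we obtain $F'-F\le C\gamma_0$, a contradiction. ∎

## C Proofs for the subcritical results

### C.1 Proof of Proposition 3.1

Let $r_t=g_t-g_{t-1}+H_tu_t$, so that $\|r_t\|_1\le LU^2+2\bar\xi$. By (7),

$$
h_t-\beta h_{t-1}=g_t+g_{t-1},\qquad h_t+\beta h_{t-1}=2n_t+g_t-g_{t-1}=K_tu_t+r_t. \tag{11}
$$

Expanding both sides verifies the identity

$$
(z_t+\beta z_{t+1})^\top(h_t-\beta h_{t-1})=(z_t-\beta z_{t+1})^\top(h_t+\beta h_{t-1})+2\beta\big(z_{t+1}^\top h_t-z_t^\top h_{t-1}\big).
$$

Recall that $z_t+\beta z_{t+1}=u_t$. Because $K_t$ is symmetric,

$$
(z_t-\beta z_{t+1})^\top K_tu_t=z_t^\top K_tz_t-\beta^2z_{t+1}^\top K_tz_{t+1}.
$$

Substitute (11) and sum over $1\le t\le T$. Since $z_{T+1}=0$, the result is

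$$
\sum_tz_t^\top(K_t-\beta^2K_{t-1})z_t=\sum_tu_t^\top(g_t+g_{t-1})+2\beta z_1^\top h_0-\beta^2z_1^\top K_0z_1-\sum_t(z_t-\beta z_{t+1})^\top r_t.
$$

On the left,

$$
K_t-\beta^2K_{t-1}=(1-\beta^2)(W^\star P_t-H_t)+2\beta^2\Delta_t-\beta^2(H_t-H_{t-1}).
$$

On the right, the trapezoid rule gives

$$
u_t^\top(g_t+g_{t-1})\le2\big(f(x_{t-1})-f(x_t)\big)+LU^3+2U\bar\xi.
$$

Finally, $\|z_t\|_\infty\le U/(1-\beta)$, $\|H_t-H_{t-1}\|_{\infty\to1}\le LU$ and $-K_0\preceq H_0$. These bound the remaining terms as in (3). ∎

### C.2 Proof of Theorem 3.2

Dropping the nonnegative terms involving $\Delta_t$ in (3), and using (10), we get

$$
\sum_tz_t^\top(W^\star P_t-H_t)z_t\le C\mathcal R_T,\qquad \eta^2\sum_t\operatorname{tr}P_t\le C(Z+\mathcal R_T). \tag{12}
$$

If $w_t\le w$, then $z_t^\top H_tz_t\le w\|z_t\|_t^2$. At the other times we use $z_t^\top H_tz_t\le\Lambda_t\|z_t\|_\infty^2\le C\eta^2\Lambda_t$. Therefore

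$$
(W^\star-w)Z\le C\Big(\eta^2\sum_{w_t>w}\Lambda_t+\mathcal R_T\Big). \tag{13}
$$

Also, $w_t\le w$ implies $H_t\preceq wP_t$, and so $\Lambda_t\le w\operatorname{tr}P_t$. Summing this over such times and applying (12) and (13) proves (i).

For (ii), the bound $|g_{t-1}|\le\sqrt{v_t/b}$ and (12) give

$$
G_T\le C_1(Z+\mathcal R_T). \tag{14}
$$

If $G_T\ge2C_1\mathcal R_T$, then $Z\ge G_T/(2C_1)>0$. Divide the first inequality in (12) by $Z$. ∎

### C.3 Proof of Corollary 3.3

Constants here do not depend on $\gamma$. For small $\gamma$, Lemma B.2 applies. Hence $L$ and $\Lambda_t$ are bounded, and $\mathcal R_T\le C\gamma\eta^2T$. By (13) and (14), the average of $\|\nabla f(x_t)\|_1$ is at most $C\eta$.

By compactness there is $\lambda>0$ such that $\lambda_{\max}(\nabla^2f(x))\ge\lambda$ whenever $x\in\Omega$ and $\|\nabla f(x)\|_1\le\lambda$. For small $\gamma$, at least $T/2$ of the times therefore have $\Lambda_t\ge\lambda$. Theorem 3.2(i) gives

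$$
\lambda T/2\le C\,\#\{1\le t\le T:w_t>w\}+C\gamma T.
$$

Taking $\gamma$ small proves the claim. ∎

### C.4 Proof of Proposition 3.4

Rescale so that $c\eta=1$. Then $w_t=1/(\sqrt{v_t}+\varepsilon)$ with $\varepsilon\le a$. For $0<w<2$, put $\phi(w)=\arccos(1-w)$ and $\chi(w)=\sqrt{w/(2-w)}$. With $w=w_{t+1}$, the update is

$$
x_{t+1}=(1-w)x_t-\beta wh_t,\qquad h_{t+1}=(2-w)x_t+\beta(1-w)h_t.
$$

Equivalently,

$$
x_{t+1}+i\chi(w)h_{t+1}=e^{i\phi(w)}\big(x_t+i\beta\chi(w)h_t\big).
$$

Write $w_t(x_t+i\chi(w_t)h_t)=\sqrt{2A_t}\,e^{i\psi_t}$ and $I_t=(\log w_t,\log A_t)$. We work in a small fixed neighborhood of $I_*=(\log(2-\kappa/4),0)$.

There $x_t^2/v_t=2A_t\cos^2\psi_t+O(a)$, and $d\log\chi/d\log w=1/(2-w)$. Consequently, uniformly in $\psi_t$,

$$
I_{t+1}=I_t+aV(I_t,\psi_t)+O(a^2),\qquad \psi_{t+1}=\psi_t+\phi(w_t)+O(a),
$$

where

$$
V=\Big(\Phi,\ \ 2\Phi+2\sin^2\psi\,\Big(\frac{\Phi}{2-w}-1\Big)\Big),\qquad \Phi=-\frac\kappa2\big(2A\cos^2\psi-1\big).
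$$

Expand $V=\sum_kV_k(I)e^{ik\psi}$, with $k\in\{0,\pm2,\pm4\}$. Near $I_*$ the angle $\phi$ stays in a compact subset of $(\pi/2,\pi)$, so $e^{ik\phi}-1$ is bounded away from zero for $k=\pm2,\pm4$. The variable

$$
J_t=I_t-a\sum_{k\ne0}\frac{V_k(I_t)e^{ik\psi_t}}{e^{ik\phi(w_t)}-1}
$$

then satisfies $J_t=I_t+O(a)$ and $J_{t+1}=J_t+aV_0(J_t)+O(a^2)$. The averaged field is

$$
V_0=\Big(-\frac\kappa2(A-1),\ \ -\kappa(A-1)-1+\frac{\kappa(2-A)}{4(2-w)}\Big).
$$

It vanishes at $I_*$, where its Jacobian in $I$ has trace $-(1+\kappa)<0$ and determinant $2(2-\kappa/4)>0$. Hence there are a Euclidean norm, a ball about $I_*$ and $\gamma>0$, all independent of $a$, such that on this ball

$$
|J_{t+1}-I_*|\le(1-\gamma a)|J_t-I_*|+Ca^2.
$$

For small $a$ the ball is forward invariant, and $\limsup_t|I_t-I_*|\le Ca$. The initial states with $J_0$ in its interior form a nonempty open set. They satisfy $|m_0|\le\Gamma\sqrt{v_0}$, because $m_0=O(a)$ while $\Gamma$ and $v_0$ are bounded away from zero. ∎

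## D Proofs for the supercritical results

In Appendices D and E, constants may depend on $f,x_0,d,\beta_1,p$, but not on the parameters in (4). In Sections D.2 and D.3 they may also depend on $\delta$.

For small $b$, Lemma B.2 applies to every realization of the noise. Divide $x,g,m,\sqrt v,\varepsilon$ by $c\eta$, and divide $f$ by $(c\eta)^2$. This leaves $P_t$ and $H_t$ unchanged, and the earlier estimates apply with learning rate $1/c$. We keep $\eta$ for the original learning rate. In the new units, on the rescaled ball $\Omega$,

$$
P_t=\operatorname{diag}(\sqrt{v_t})+pI,\qquad \|\nabla^2f\|\le C,\qquad L\le Cb^2,\qquad U\le Cb^{-1/2},\qquad \|\xi_t\|\le\sigma.
$$

Moreover $\|g_t\|\le C/\eta$, $|f(x_0)-f(x_T)|\le C/\eta^2$, and

$$
\|H_t-H_s\|\le Cb^{3/2}|t-s|. \tag{15}
$$

### D.1 A budget for large steps

**Lemma D.1.** *For all $s,k\ge1$,*

$$
P_{s+k}\preceq Ck^{3/2}P_s,\qquad b\sum_{t=s}^{s+k}\|u_t\|^2\le C\big(bk+\log(2k)\big).
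$$

*Proof.* We have $|g_{s-1,i}|\le P_{s,i}/\sqrt b$ and $\|g_t-g_{t-1}\|\le C/\sqrt b$. Since $P_{s,i}\ge p$, it follows that $|g_{t,i}|\le CkP_{s,i}/\sqrt b$ for $s\le t<s+k$. Unrolling the recursion for $v$ gives the first claim.

Fix a coordinate $i$ and put $y_t=v_{t,i}+p^2$, so that $P_{t,i}^2/2\le y_t\le P_{t,i}^2$. Then

$$
\frac{b\,g_{t-1,i}^2}{P_{t,i}^2}\le1-\frac{\beta_2y_{t-1}}{y_t}\le\log\frac{y_t}{\beta_2y_{t-1}}.
$$

By the first claim, the sum over $s<t\le s+k$ is at most $C(bk+\log(2k))$. Also, by (7),

$$
|u_{t,i}|\le(\beta/\rho)|u_{t-1,i}|+2|g_{t-1,i}|/P_{t,i}.
$$

The ratio $\beta/\rho$ is bounded away from one, and $b\|u_s\|^2\le C$. Young's convolution inequality gives the second claim. ∎

### D.2 Quiet supercritical windows are rare

Let $N=\lceil b^{-2/3}\rceil$. Given $\theta>0$, call a time $s\ge1$ *quiet* if $b\sum_{t=s}^{s+N}\|u_t\|^2\le\theta^2$.

**Lemma D.2.** *For each $\delta\in(0,1/2]$ there is $\theta>0$ such that, for small $b$ and all $s\ge1$,*

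$$
\mathbb P(w_s\ge2+\delta\text{ and }s\text{ is quiet})\le\exp(-b^{-2/3}/C).
$$

*Proof.* Constants in this proof do not depend on $\theta$. We take $\theta$ small first, and then $b$ small.

*Step 1: the preconditioner is nearly frozen.* By (7), $|g_{t-1,i}|/P_{t,i}\le|u_{t,i}|+|u_{t-1,i}|$. If $s$ is quiet and $s\le t\le s+N$, this gives

$$
P_{t,i}\le P_{s,i}+\Big(b\sum_{j=s+1}^tg_{j-1,i}^2\Big)^{1/2}\le P_{s,i}+2\theta\max_{s\le j\le s+N}P_{j,i}.
$$

Together with (2) and $\rho^N\to1$, we obtain $|P_{t,i}/P_{s,i}-1|\le C\theta$.

*Step 2: two runs.* Fix all perturbations except $\xi_s$. This fixes $P:=P_s$ and $M:=P^{-1/2}H_sP^{-1/2}$. Suppose $w_s\ge2+\delta$, and let $\varphi$ be a unit top eigenvector of $M$. Consider two values of the remaining perturbation with

$$
\xi_s'-\xi_s=\tau P^{1/2}\varphi,
$$

and suppose that $s$ is quiet in both runs. We will show that $\tau$ is exponentially small.

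For $t=s+k$ with $0\le k\le N$, put

$$
X_k=P^{1/2}(x_t'-x_t),\quad \gamma_k=P^{-1/2}(g_t'-g_t),\quad \nu_k=P^{-1/2}(n_t'-n_t),\quad S_k^2=\sum_{j<k}\|\gamma_j\|^2.
$$

Then $X_0=\nu_0=0$, $\gamma_0=\tau\varphi$ and $\nu_{k+1}=\beta\nu_k+(1+\beta)\gamma_k$. In particular $\|\nu_k\|\le CS_k$. Both runs stay within distance $CNU$ of $x_s$, and $LNU\to0$. Hence

$$
\gamma_k=MX_k+O(\theta\|X_k\|)\qquad(1\le k\le N).
$$

Each $\sqrt{v_{t,i}}$ is a weighted $\ell_2$ norm of past gradients, so the triangle inequality gives $\|P^{-1/2}(P_t'-P_t)\|\le\sqrt b\,S_k$. Next,

$$
P_t'(u_t'-u_t)=(n_t'-n_t)-(P_t'-P_t)u_t.
$$

With Step 1 and $\sqrt b\,\|u_t\|\le\theta$, this yields

$$
X_{k-1}-X_k=\nu_k+O(\theta S_k)\qquad(1\le k\le N). \tag{16}
$$

In particular $X_1=-(1+\beta)\tau\varphi+O(\theta|\tau|)$. Thus $|\tau|\le C\|X_1\|$ and $\|X_1\|\le2|\varphi^\top X_1|$. It follows that $S_{k+1}^2\le C\sum_{j=1}^k\|X_j\|^2$ for $k\ge1$. Eliminating $\nu_k$ gives, for $1\le k<N$,

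$$
X_{k+1}-(1+\beta)(I-M)X_k+\beta X_{k-1}=E_k,\qquad \|E_k\|^2\le C\theta^2\sum_{j=1}^k\|X_j\|^2. \tag{17}
$$

*Step 3: the runs separate exponentially.* For $\zeta\in\mathbb C$, let $Q(\zeta)=I-(1+\beta)(I-M)\zeta+\beta\zeta^2I$. By (17),

$$
Q(\zeta)\sum_{k=1}^{N-1}X_k\zeta^k=X_1\zeta+\sum_{k=1}^{N-1}E_k\zeta^{k+1}-X_N\zeta^N+\beta X_{N-1}\zeta^{N+1}. \tag{18}
$$

The matrix $Q(\zeta)$ is diagonal in an orthonormal eigenbasis of $M$. For an eigenvalue $w$ of $M$, its entry is $(1-\lambda\zeta)(1-\lambda'\zeta)$, where $\lambda,\lambda'$ are the roots of $\lambda^2-(1+\beta)(1-w)\lambda+\beta$. For $w=w_s$ this polynomial is nonpositive at $-(1+\delta)$, so it has a real root $\lambda_*\le-(1+\delta)$.

There are $2d$ roots in all. Choose $R\in[1+\delta/3,\,1+2\delta/3]$ at distance at least $\delta/(20d)$ from each of their moduli. Then $\|Q(\zeta)^{-1}\|\le C$ on the circle $|\zeta|=1/R$. Define

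$$
\mathcal X^2=\sum_{k=1}^{N-1}R^{-2k}\|X_k\|^2,\qquad \mathcal E^2=\sum_{k=1}^{N-1}R^{-2k}\|E_k\|^2,\qquad Y=R^{-N}\big(\|X_N\|+\|X_{N-1}\|\big).
$$

Parseval's identity on this circle, applied to (18), gives $\mathcal X\le C(\|X_1\|+\mathcal E+Y)$. By (17), $\mathcal E\le C\theta\mathcal X$. Hence $\mathcal E\le C\theta(\|X_1\|+Y)$.

Now evaluate (18) at $\zeta=1/\lambda_*$ and pair it with $\varphi$. The left side vanishes. Since $R/|\lambda_*|$ is bounded away from one, Cauchy–Schwarz gives

$$
\|X_1\|\le2|\varphi^\top X_1|\le C(\mathcal E+Y)\le C\theta\|X_1\|+CY.
$$

Therefore $|\tau|\le CY$.

*Step 4: the set of quiet perturbations is thin.* Since $P\succeq pI$ and the runs stay within $CNU$ of each other, $\|\gamma_k\|\le CNU$. By (16), $\|X_k\|\le CN^{5/2}U\le Cb^{-3}$. The vector $P^{1/2}\varphi=H_sP^{-1/2}\varphi/w_s$ is bounded. Consequently

$$
\|\xi_s'-\xi_s\|\le\ell:=Cb^{-3}(1+\delta/3)^{-N}.
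$$

Thus the values of $\xi_s$ that make $s$ quiet meet every line parallel to $P^{1/2}\varphi$ in a set of diameter at most $\ell$. By Fubini's theorem their conditional probability is at most $C\ell/\sigma$. The lemma follows from $\sigma\ge e^{-1/\sqrt b}$. ∎

### D.3 Proof of Proposition 3.5

It suffices to bound $\mathbb P(w_t>2+2\delta)$ for $\delta\in(0,1/2]$. Let $t\ge1/b$ and $k=\lfloor\delta/(4b)\rfloor$, so that $\rho^k\ge1-\delta/4$. If $w_t>2+2\delta$, then (2), (15) and $P_s\succeq pI$ give

$$
w_s\ge\rho^kw_t-o(1)\ge2+\delta\qquad(t-k\le s\le t).
$$

This interval contains at least $b^{-1/3}/C$ disjoint blocks of $N+1$ consecutive times. By Lemma D.1, $b\sum_{s=t-k}^t\|u_s\|^2\le C\log(1/b)$. For small $b$, some block therefore begins at a quiet time. Lemma D.2 and a union bound give

$$
\mathbb P(w_t>2+2\delta)\le b^{-1}\exp(-b^{-2/3}/C)\le e^{-1/\sqrt b}.\qquad∎
$$

## E Proof of Theorem 3.6

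We keep the units of Appendix D. Unmarked sums run over $1\le t\le T$. By (4), eventually $T\ge b^{-4}$, and the right side of (3) is at most

$$
C\eta^{-2}+CT\sqrt b=o(T),
$$

uniformly over the noise. Lemma D.1 gives $\sum\|z_t\|^2\le C\sum\|u_t\|^2\le CT$. Since $H_t$ is bounded, (3) and then (10) yield

$$
Z+\sum\|g_{t-1}\|_{t,*}^2+\sum\operatorname{tr}P_t\le CT. \tag{19}
$$

Because $W^\star\to2$, the sum rule becomes

$$
(1-\beta^2)\sum z_t^\top K_tz_t+2\beta^2\sum z_t^\top\Delta_tz_t\le o(T). \tag{20}
$$

### E.1 The motion concentrates at the threshold

Call a random sequence $y_t$ *negligible* if $\mathbb E\sum\|y_t\|_{t,*}^2=o(T)$. Put

$$
M_t=P_t^{-1/2}H_tP_t^{-1/2},\qquad \hat z_t=P_t^{1/2}z_t.
$$

Then $z_t^\top K_tz_t=\hat z_t^\top(2I-M_t)\hat z_t$ and $\|M_t\|\le C$.

We have $(w-2)_+\le w^2$ for real $w$, and $\|M_t\hat z_t\|^2=\|H_tz_t\|_{t,*}^2\le C/b$. For every $\delta>0$ it follows that

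$$
\hat z_t^\top(M_t-2I)_+\hat z_t\le\delta\|z_t\|_t^2+(C/b)\,\mathbf 1\{w_t>2+\delta\}.
$$

By (19) and Proposition 3.5, the expected sum is at most $C\delta T+Cb^{-2}+CTb^{-1}e^{-1/\sqrt b}$. Since $\delta$ is arbitrary, it is $o(T)$. Now (20) gives

$$
\mathbb E\sum\hat z_t^\top|2I-M_t|\,\hat z_t=o(T),\qquad \beta^2\,\mathbb E\sum z_t^\top\Delta_tz_t=o(T).
$$

Since $\|2I-M_t\|\le C$ and $0\preceq\Delta_t\preceq P_t/\rho$, both $K_tz_t$ and $\beta\Delta_tz_t$ are negligible. The identity

$$
K_{t-1}=K_t-2\Delta_t+2(\rho^{-1}-1)P_t+(H_t-H_{t-1}),
$$

together with (15) and (19), shows that $\beta K_{t-1}z_t$ is negligible too.

By (2) and Lemma D.1, the norms $\|\cdot\|_{t,*}$ and $\|\cdot\|_{t+1,*}$ are uniformly equivalent for $t\ge1$. Therefore $K_tu_t=K_tz_t+\beta K_tz_{t+1}$ is negligible. By (11),

$$
\|h_t\|_{t,*}\le\sqrt\beta\,\|h_{t-1}\|_{t-1,*}+\|K_tu_t+r_t\|_{t,*}.
$$

Here $\|r_t\|\le Cb$ and $\|h_0\|_{0,*}^2\le C\eta^{-2}=o(T)$. Young's inequality shows that $h_t$ and $h_{t-1}$ are negligible. Using (11) and (7), we conclude that

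$$
g_t+g_{t-1}=h_t-\beta h_{t-1}\quad\text{and}\quad K_tP_t^{-1}g_{t-1}=K_tu_t-\beta K_tP_t^{-1}h_{t-1}\quad\text{are negligible.} \tag{21}
$$

### E.2 Proof of (5)

Fix $\delta\in(0,1/4)$ and let $\mathcal S=\{1\le t\le T:w_t\le2-\delta\}$. For $t\in\mathcal S$ we have $2I-M_t\succeq\delta I$, so

$$
\|g_{t-1}\|_{t,*}\le\delta^{-1}\|K_tP_t^{-1}g_{t-1}\|_{t,*}.
$$

By (21) and (9), $\mathbb E\sum_t\sum_iv^{\mathcal S}_{t,i}/P_{t,i}=o(T)$. Cauchy–Schwarz and (19) give

$$
\mathbb E\sum\big\|\sqrt{v_t^{\mathcal S}}\big\|_1=o(T). \tag{22}
$$

In other words, almost none of the second moment is created below the edge.

Fix $D>0$ and put $k=\lceil2D/b\rceil$, so that $\rho^k\le e^{-D}$ and $k=o(T)$. Call $t\in(k,T]$ *good* if

$$
w_t\le2+\delta,\qquad \big\|\sqrt{v_t^{\mathcal S}}\big\|_1\le\delta p,\qquad e^{-D}\operatorname{tr}P_{t-k}\le\delta p.
$$

By Proposition 3.5, (22), (19) and Markov's inequality, the expected fraction of times that are not good is at most $o(1)+Ce^{-D}/\delta$. For a good $t$ there are two cases.

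*Case 1: some $s\in(t-k,t]$ lies outside $\mathcal S$.* Take the last such $s$. Then $v_t\le v_s+v_t^{\mathcal S}$, so $P_t\preceq(1+\delta)P_s$. By (15),

$$
w_t\ge\frac{2-\delta}{1+\delta}-o(1)\ge2-4\delta.
$$

Since $w_t>0$, we have $w_{\max}(x_t)\ge w_t$. Both $w_t$ and $\min\{2,w_{\max}(x_t)\}$ therefore lie in $[2-4\delta,\,2+\delta]$.

*Case 2: every time in $(t-k,t]$ lies in $\mathcal S$.* Then $v_t\le\beta_2^kv_{t-k}+v_t^{\mathcal S}$, so $pI\preceq P_t\preceq(1+2\delta)pI$. Comparing Rayleigh quotients gives $|w_t-w_{\max}(x_t)|\le C\delta$. In addition $w_t<2$.

In both cases $|w_t-\min\{2,w_{\max}(x_t)\}|\le C\delta$. At all other times this difference is at most $C$. The upper limit of the average in (5) is thus at most $C\delta+Ce^{-D}/\delta$. Letting $D\to\infty$ and then $\delta\to0$ proves (5).

### E.3 Gradient reversal and active curvature

Assume that $w_{\max}>2$ at every critical point. Cauchy–Schwarz and (19) give $\sum\|g_{t-1}\|_1\le CT$. In the original units, the average gradient norm is therefore $O(\eta)$.

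By compactness there is $\gamma>0$ such that, in the original units, $w_{\max}(x)\ge2+2\gamma$ whenever $x\in\Omega$ and $\|\nabla f(x)\|\le\gamma$. Hence $w_{\max}(x_t)\ge2+2\gamma$ at all but $o(T)$ times. With (5), this gives $\frac1T\sum\mathbb E|w_t-2|\to0$.

With probability tending to one, at least $T/2$ times then satisfy both $w_t\le2+\gamma$ and $w_{\max}(x_t)\ge2+2\gamma$. At such a time

$$
\max_iP_{t,i}\ge p\,\frac{2+2\gamma}{2+\gamma},
$$

so $\sum_iv_{t,i}/P_{t,i}\ge1/C$. Applying (9) with $\mathcal S=\{1,\dots,T\}$ shows that the common denominator in (6) is at least $T/C$, with probability tending to one.

The first numerator in (6) has expectation $o(T)$ by (21). For the second, Cauchy–Schwarz gives

$$
\|g_{t-1}\|_{t,*}\,|W_{\mathrm{act},t-1}-2|\le\big\|(2P_t-H_{t-1})P_t^{-1}g_{t-1}\big\|_{t,*}.
$$

The vector on the right is negligible by (21), (15) and (19). Markov's inequality now proves (6), whose ratios are unchanged by the rescaling. ∎
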